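# Log-rank test with many controls: a sharp threshold for efficiency at smooth laws

Claude

*Autonomous unpublished manuscript*

*Summary.* Baba and Yoshida (2024) compare the survival times of $n_1$ treated patients and $n_0$ controls by a log-rank test with coarsened exact matching (CEM). With $d$ continuous covariates, a hazard that is Lipschitz in the covariates, and $n_1\asymp n_0^\beta$ $(0<\beta<1)$, their theory needs $\beta<2/d$. We determine how far any test can extend this range, in the following sense. The asymptotic level must hold uniformly over Lipschitz hazards, under bounded covariate densities, overlap and conditionally independent censoring. The power is evaluated at smooth laws, against proportional hazards alternatives. For $d\ge4$, the local power of an oracle who knows the control hazard is attainable if and only if $\beta<4/(d+4)$. At and beyond this threshold, no such test has nontrivial power against effects of order $n_1^{-1/2}$. For $d\le3$, the oracle power is attainable for every $\beta<1$. We also find the order of the smallest detectable effect for all $d$ and $\beta$. For $d\ge5$, it is $\max\{n_1^{-1/2},\min(n_0^{-2/(d+4)},n_1^{-2/d})\}$.

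## 1 Introduction

Consider a study in which a treatment group $\mathbb G^1$ of $n_1$ patients is compared with a much larger control group $\mathbb G^0$ of $n_0$ patients, taken for instance from a registry. Individual $i$ has a covariate $X^i\in\mathcal X=[0,1]^d$, a survival time $T^i$ and a censoring time $U^i$. Follow-up ends at time $1$, and we observe $X^i$ together with
$$
N^i_t=1_{\{T^i\le t\wedge U^i\}},\qquad Y^i_t=1_{\{T^i\wedge U^i\ge t\}}\qquad(t\in[0,1]).
$$
The null hypothesis is that the conditional hazard $p(t\mid x)$ is the same in both groups. The covariate distribution and the censoring mechanism may differ between the groups.

Baba and Yoshida (2024) test this hypothesis by a log-rank statistic whose weights come from CEM on the risk sets. They assume that $p$ is Lipschitz in $x$, and they need no smoothness in $x$ of the covariate densities or the censoring. Their cells must have diameter $o(n_1^{-1/2})$ and still contain controls at risk. When $n_1\asymp n_0^\beta$, these two requirements give $\beta<2/d$; see their condition [B1].

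The same restriction appears for nearest neighbour matching in Abadie and Imbens (2006). For groups of comparable size, Robins et al. (2009) prove worst-case lower bounds for related functionals. Also for comparable sizes, Jin (2026) shows that pair matching has negligible bias for $d\le3$ if the outcome regression and the design are smooth. Armstrong and Kolesár (2021) study Lipschitz classes conditionally on the covariates, and find that little is then gained by directing a procedure at smooth regression functions. These results do not say how many controls are needed if the level must hold, unconditionally, for all Lipschitz hazards while the actual law is smooth.

In this paper, we answer that question. For $d\ge4$, the critical number of controls is
$$
n_0\asymp n_1^{1+d/4},
$$
whereas CEM requires more than $n_1^{d/2}$. With polynomially more controls than the critical number, a modified log-rank test has the oracle power at every smooth law. With the critical number or fewer, every valid test is powerless against effects of order $n_1^{-1/2}$. This is so even if the covariates are uniform, the hazard is constant and nobody is censored before time $1$. For $d\ge5$, the smallest detectable relative reduction of the hazard has three regimes.

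| Range of $\beta$ | Order of the smallest detectable effect |
|---|---|
| $\beta\le 4/(d+4)$ | $n_1^{-1/2}$ |
| $4/(d+4)\le\beta\le d/(d+4)$ | $n_0^{-2/(d+4)}$ |
| $d/(d+4)\le\beta<1$ | $n_1^{-2/d}$ |

In the middle regime, more treated patients do not improve the rate. In the last regime, more controls do not.

The exponent $1+d/4$ comes from matching controls with one another. Cells of side $h$ may be so small that almost every treated patient is unmatched, and yet contain about $n_0^2h^d$ pairs of controls. If this number exceeds $h^{-4}$, the pairs can certify that a fitted hazard is accurate to order $h$. Taking $h=n_1^{-1/2}$ gives the threshold.

Several ingredients come from earlier work. Estimating the error of a fit by a quadratic statistic is the method of Robins and van der Vaart (2006), which Aronow and Lopatto (2026) extend to regression with a rough unknown design. Liu et al. (2020) use related statistics to detect bias in causal estimates. The rate $n_1^{-2/d}$, and a logarithmic factor at $d=4$, are known from Wasserstein goodness-of-fit testing (Deng et al. 2017; Lee et al. 2026). Our lower bound combines the chi-square method (Ingster and Suslina 2003), the use of common random signs in two nuisance functions (Robins et al. 2009), and a stopped multiscale sum in the manner of Ajtai et al. (1984).

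Section 2 defines the test and Section 3 states the results. Section 4 compares the test with the original one. The remaining sections contain the proofs.

## 2 Log-rank statistic with a bias margin

Throughout, the group sizes are nonrandom, $n_0=n$, and $n_1\asymp n^\beta$ with $0<\beta<1$. We speak of *Case I* if $d\ge4$ and $\beta\le d/(d+4)$, and of *Case II* otherwise. Let
$$
s_n=\begin{cases}
n_0^{-2/(d+4)}&\text{in Case I},\\
n_1^{-2/d}&\text{in Case II with }d\ge5,\\
n_1^{-1/2}(\log n_1)^{1/4}&\text{in Case II with }d=4,\\
n_1^{-7/12}&\text{if }d\le3.
\end{cases}
$$
In the last line, it only matters that the exponent exceeds $1/2$.

Fix $\alpha\in(0,1)$ and a sequence $1\le\kappa=\kappa_n\to\infty$. Given an estimator $\widehat\Lambda$ of the cumulative hazard of the controls, set
$$
\mathcal D=\frac1{n_1}\sum_{i\in\mathbb G^1}\Big\{N^i_1-\int_0^1Y^i_t\,\widehat\Lambda(dt\mid X^i)\Big\},\qquad
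\widehat\sigma^2=\frac1{n_1}\sum_{i\in\mathbb G^1}N^i_1 .
$$
The test $\phi_n^*$ has the critical region
$$
\big\{\mathcal D+\kappa\mathcal B<-z_\alpha\widehat\sigma\, n_1^{-1/2}\big\},\tag{2.1}
$$
where $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function. It remains to define $\widehat\Lambda$ and the margin $\mathcal B$.

Let $e_0=1$ and $e_k(t)=\sqrt2\cos(\pi kt)$ for $k\ge1$. For $1/h\in\mathbb N$, let $\mathbb A_h$ be the partition of $\mathcal X$ into cubes of side $h$, and let $a^i$ be the cell containing $X^i$. Suppose that a finite vector $\xi=(\xi_\iota)$ is computed for each individual. Let $\bar\xi'$ and $\bar\xi''$ be its averages over two disjoint subsamples of equal size from one group. For weights $\lambda_\iota\ge0$, we write
$$
\widehat R=\Big(\sum_\iota\lambda_\iota\bar\xi'_\iota\bar\xi''_\iota\Big)_+^{1/2},\qquad
R=\Big(\sum_\iota\lambda_\iota(E\xi_\iota)^2\Big)^{1/2}.\tag{2.2}
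$$

**Case I.** Split the controls into three subsamples of size $\lfloor n/3\rfloor$. Let $r_n=n^{-3/(d+7)}$. Let $\mathcal S_n$ be a smallest subset of the ball $\{q:\|q\|_{C^3([0,1]^{d+1})}\le\kappa\}$ that is a $\kappa r_n$-net of this ball in the supremum norm. Choose $\widehat p\in\mathcal S_n$ to minimize the sum, over the first subsample, of the least squares contrast (see Comte et al. 2011)
$$
\Gamma^j(q)=\int_0^1Y^j_t\,q(t\mid X^j)^2dt-2\int_0^1q(t\mid X^j)\,dN^j_t .
$$
Put $\widehat\Lambda(dt\mid x)=\widehat p(t\mid x)\,dt$ and $h=1/\lceil n^{2/(d+4)}\rceil$. Compute $\widehat R$ from the other two subsamples with
$$
\xi_{a,k}=h^{-d/2}1_{\{X\in a\}}\int_0^1e_k(t)\{dN_t-Y_t\,\widehat p(t\mid X)\,dt\},\qquad\lambda_{a,k}=(1+k)^{-3/4},
$$
for $a\in\mathbb A_h$ and $0\le k\le n$. Set $\mathcal B=\widehat R+\kappa h$. Only pairs of controls in the same cell contribute to $\widehat R$.

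**Case II.** Let $h=1/\lceil n_1^{1/d}\rceil$. For $x\in a\in\mathbb A_h$, let $\widehat\Lambda(\cdot\mid x)$ be the Nelson–Aalen estimator based on the controls in $a$. If every cell has a control at risk at time $1$, then $n_1^{1/2}\mathcal D/\widehat\sigma$ is the standardized statistic of Baba and Yoshida (2024) with $W^n=1$.

For a cell $a$ with lower corner $c$ and for $k\in\mathbb Z_+^d$, let
$$
e_{a,k}(x)=h^{-d/2}1_a(x)\prod_{l=1}^de_{k_l}\big((x_l-c_l)/h\big).
$$
For each $t$ and $z\in\{0,1\}$, compute $\widehat R_z(t)$ from two halves of $\mathbb G^z$ with
$$
\xi_{a,k}=Y_t\,e_{a,k}(X),\qquad\lambda_{a,k}=h^2|k|^{-2}\qquad(a\in\mathbb A_h,\ 0<|k|\le hn_1^{2/d}).
$$
Set $\mathcal B=\int_0^1\{\widehat R_0(t)+\widehat R_1(t)\}\,dt+s_n$.

## 3 Main results

The following condition is always assumed.

**[C]** The individuals are independent, and identically distributed within each group. The times $T^i$ and $U^i$ are conditionally independent given $X^i$.

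In group $z$, denote the covariate density by $f_z$ and the conditional hazard by $p_z$. Put $G_z(t\mid x)=P(U\ge t\mid X=x)$ and
$$
y_z(t,x)=f_z(x)\,G_z(t\mid x)\exp\Big(-\int_0^tp_z(s\mid x)\,ds\Big).
$$
For $L\ge1$, let $\mathcal P(L)$ be the set of laws that satisfy the next two conditions, and let $\mathcal P=\bigcup_L\mathcal P(L)$.

**[A1]** $p_0=p_1=p$, where $0\le p\le L$ and $|p(t\mid x)-p(t\mid x')|\le L|x-x'|$.

**[A2]** $f_0,f_1\le L$, $\ \inf_xy_0(1,x)\ge1/L$, and $\sigma^2:=\iint y_1p\,dx\,dt\ge1/L$.

These are quantitative counterparts of the null hypothesis and of conditions [A1] and [B3] in Baba and Yoshida (2024). We have added an upper bound on $f_0$ and a lower bound on the probability $\sigma^2$ of observing a treated event.

A sequence of possibly randomized tests $\phi_n$ is called *valid* if, for every $L$,
$$
\limsup_{n\to\infty}\sup_{P\in\mathcal P(L)}E_P[\phi_n]\le\alpha.\tag{3.1}
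$$
For $P\in\mathcal P$ and $\delta\in[0,1)$, let $P_\delta$ be the law obtained by changing the treated hazard to $(1-\delta)p$. The most powerful level $\alpha$ test of the simple hypothesis $P$ against $P_{c/\sqrt{n_1}}$ has limiting power $\Phi(c\sigma-z_\alpha)$. We call this the *oracle power*.

The lower bound holds at every null law, however smooth.

**Theorem 3.1.** *Let $d\ge4$ and $P\in\mathcal P(L)$. Then $\limsup_nE_{P_{\delta_n}}[\phi_n]\le\alpha$ in each of the following situations.*

1. *$(\phi_n)$ is valid and $0<\delta_n=O(s_n)$.*
2. *$(\phi_n)$ satisfies (3.1) on a single class $\mathcal P(L')$ with $L'>L$, and $0<\delta_n=o(s_n)$.*

The proof is in Section 5. The matching upper bound uses a smoothness condition, which is needed only for the power.

**[S]** $p\in C^3([0,1]^{d+1})$. The functions $f_z$ and $G_z(t\mid\cdot)$ $(z=0,1)$ are Lipschitz, uniformly in $t$.

**Theorem 3.2.** *For every $d\ge1$, the test $\phi_n^*$ is valid. If $P\in\mathcal P$ satisfies* [S]*, and $\delta_n\in(0,1)$ satisfies $\delta_n/(\kappa_n^2s_n)\to\infty$, then*
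$$
E_{P_{\delta_n}}[\phi_n^*]-\Phi(\sigma n_1^{1/2}\delta_n-z_\alpha)\to0 .
$$

See Section 6 for the proof. Since $\kappa_n$ may diverge arbitrarily slowly, every sequence with $\delta_n/s_n\to\infty$ is covered by some choice of $\kappa_n$. Effects $\delta_n=o(n_1^{-1/2})$ cannot be detected even by the oracle. Thus the smallest detectable effect at smooth laws has the order $n_1^{-1/2}\vee s_n$, with no logarithmic gap between the bounds.

**Corollary 3.3.** *If $d\le3$ or $\beta<4/(d+4)$, there is a valid test that has the oracle power for all $c>0$ and all $P\in\mathcal P$ satisfying* [S]*. If $d\ge4$ and $\beta\ge4/(d+4)$, every valid test has limiting power at most $\alpha$ against $P_{c/\sqrt{n_1}}$, for all $c>0$ and all $P\in\mathcal P$.*

*Proof.* In the first case, $n_1^{1/2}s_n\to0$ polynomially, and Theorem 3.2 applies with $\kappa_n=\log n$. In the second case, $n_1^{-1/2}=O(s_n)$, and Theorem 3.1 applies. ∎

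The limit theorem of Baba and Yoshida (2024) for independent, identically distributed samples concerns a fixed null law. Weakening (3.1) to such a pointwise requirement does not move the critical exponent. To state this, take $f_0,G_0,G_1$ from any law in $\mathcal P$ that satisfies [S]. Let $\Theta\subset\mathcal P$ consist of the null laws with these components, a strictly positive hazard $p\in C^1([0,1]^{d+1})$, and a strictly positive continuous density $f_1$. We equip $\Theta$ with the distance $\|p-p'\|_{C^1}+\|f_1-f_1'\|_\infty$.

**Theorem 3.4.** *Let $d\ge4$, and suppose that $\limsup_nE_P[\phi_n]\le\alpha$ for each fixed $P\in\Theta$. For every $\alpha'>\alpha$, there is an open dense set of laws $P\in\Theta$ such that*
$$
\limsup_{n\to\infty}E_{P_{\delta_n}}[\phi_n]\le\alpha'\qquad\text{whenever }0<\delta_n=o(s_n).
$$
*This set contains laws satisfying* [S]*, with polynomial $p$ and $f_1$.*

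If $\beta>4/(d+4)$, the conclusion covers $\delta_n=cn_1^{-1/2}$ for all $c>0$. The proof is in Section 7.

## 4 Comparison with the unmodified CEM test

The CEM test without a margin is not valid in the sense of (3.1) when $\beta\ge2/d$. Consider cubes of side $h\asymp n^{-\theta}$ with any $0<\theta<1/d$. Take no censoring and
$$
p(t\mid x)=1+x_1,\qquad f_0=1,\qquad f_1(x)=1+\tfrac12\sin(2\pi x_1/h).
$$
These laws belong to $\mathcal P(8)$. The bias in Lemma 6.2 below equals $b=\int_0^1\sum_a\int_a(y_1-y_0)(p-p_a)\,dx\,dt$. On each cell, the sine integrates to zero and $\int_ax_1\sin(2\pi x_1/h)\,dx=-h^{d+1}/(2\pi)$. Hence $b\le-e^{-2}h/(4\pi)+O(h^2)$. Since $n_1^{1/2}h\to\infty$, the rejection probability tends to one.

The consistency of the original test against fixed ordered hazards can be retained without [S]. Add to (2.1) the event that the Case II version of $\mathcal D$ is less than $-1/\log n$. By (6.1) and Lemma 6.2, this statistic is $O_p(n_1^{-1/d}+n_1^{-1/2})$, uniformly on $\mathcal P(L)$ and under $P_{\delta_n}$ with $\delta_n=O(n_1^{-1/2})$. So Theorem 3.2 is unaffected. The proof of Lemma 6.2 does not use the treated hazard. Therefore, if that hazard is changed to a fixed $p_1\le p$, the statistic converges to $\iint y_1(p_1-p)$, and the test is consistent whenever this limit is negative.

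**Remark 4.1.** (i) In Case I, the proof of validity only uses that $\widehat p$ depends on the first subsample and has supremum norm and Lipschitz constant in $x$ of order $\kappa$. A fitted parametric model with these bounds may be used instead, even if it is misspecified. The finite net serves to prove the power statement and is not meant as a practical algorithm.

(ii) All results are asymptotic. We do not claim that $\phi_n^*$ is optimal at laws that violate [S].

## 5 Proof of Theorem 3.1

From now on, $C$ denotes constants that depend only on $d$, $\beta$, $L$ and the constants in $n_1\asymp n^\beta$.

We imitate a treatment effect by perturbing the common hazard with a random function $u$, and the treated covariate density with a correlated random function $v$.

**Lemma 5.1.** *Let $h\in(0,1]$, $J\in\mathbb N$ and $\eta,\delta>0$. Put $h_j=2^{-j}h$ and $b_j=\delta/(\eta\sqrt J\,h_j)$ for $1\le j\le J$. There are random smooth functions $u,v$ on $\mathcal X$, with finitely many realizations, that have the following properties.*

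*(a) $|u|\le C\eta h$, $\ |\nabla u|\le C\eta$ and $|v|\le Cb_J$.*

*(b) $E[u(x)]=E[v(x)]=0$ and $E[u(x)v(x)]=\delta$ for every $x$.*

*(c) The restrictions of $(u,v)$ to sets at mutual $\ell^\infty$-distance at least $2h$ are independent.*

*(d) Let $v'$ be an independent copy of $v$, let $f$ be a function with $0\le f\le A$, and put $V=A^2\sum_jb_j^4h_j^d$. If $V\le1/C$, then $E\exp(\int_{\mathcal X}vv'f)\le e^{CV}$.*

*Proof.* Take a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\psi(x-k)^2=1$. Write $\psi_{jk}(x)=\psi(x/h_j-k)$ and $C_1=\sup_x\sum_k|\nabla\psi(x-k)|^2$. Let $\zeta_{jk}$ be independent uniform signs. Starting from $F_0=0$, define
$$
I_{jk}=1_{\{|\nabla F_{j-1}(h_jk)|^2\le2C_1\}},\qquad
F_j=F_{j-1}+J^{-1/2}h_j\sum_kI_{jk}\zeta_{jk}\psi_{jk}.
$$
The indicator $I_{jk}$ depends only on signs of levels below $j$, so the variables $I_{jk}\zeta_{jk}$ are centered and orthogonal. Hence $E|\nabla F_j(x)|^2\le C_1$, and $\pi_{jk}:=E[I_{jk}]\ge1/2$ by Markov's inequality. Set
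$$
u=\eta F_J,\qquad v=\sum_{j=1}^Jb_j\sum_k\pi_{jk}^{-1}\zeta_{jk}\psi_{jk}.
$$

(a) The bounds on $|u|$ and $|v|$ follow by summing geometric series. In the same way, $\|\nabla^2F_{j-1}\|_\infty\le C/h_j$. Given $x$, let $j$ be the last level with an index $k$ such that $I_{jk}=1$ and $|x-h_jk|_\infty\le h_j$. Such a level exists because $I_{1k}=1$ for all $k$. Later levels do not contribute to the gradient at $x$, so
$$
|\nabla F_J(x)|\le|\nabla F_{j-1}(h_jk)|+Ch_j\|\nabla^2F_{j-1}\|_\infty+C\le C .
$$

(b) Both functions are centered. The expectation $E[I_{jk}\zeta_{jk}\zeta_{j'k'}]$ equals $\pi_{jk}$ if $(j,k)=(j',k')$. Otherwise it vanishes, because $\zeta_{jk}$ is independent of the other two factors. Therefore
$$
E[u(x)v(x)]=\sum_j\eta J^{-1/2}h_jb_j\sum_k\psi_{jk}(x)^2=\delta .
$$

(c) By induction, $F_j(x)$ and $\nabla F_j(x)$ depend only on the signs $\zeta_{ik}$ with $|h_ik-x|_\infty\le h_1+\dots+h_j<h$. The value $v(x)$ also depends only on signs within distance less than $h$. This proves (c), and it shows that finitely many signs determine $(u,v)$ on $\mathcal X$.

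(d) Write $\int vv'f=\zeta^\top H\zeta'$ with a symmetric matrix $H$. For $j'\le j$, its $(j,j')$ block has at most $Ch_j^{-d}$ nonzero entries, each bounded by $CAb_jb_{j'}h_j^d$. Since $\sum_{j'\le j}b_{j'}^2\le2b_j^2$, the Frobenius norm satisfies $\|H\|_F^2\le CV$.

Let $Z$ be a standard normal vector independent of the signs. Using $\cosh x\le e^{x^2/2}$ twice, we obtain
$$
Ee^{\zeta^\top H\zeta'}\le Ee^{|H\zeta'|^2/2}=Ee^{Z^\top H\zeta'}\le Ee^{|HZ|^2/2}=\det(I-H^2)^{-1/2}\le e^{\|H\|_F^2},
$$
provided that $\|H\|_F^2\le1/2$. ∎

**Proposition 5.2.** *Let $d\ge4$, $P\in\mathcal P(L)$ and $0<\delta_n\le Ks_n$. Let $\epsilon>0$ be sufficiently small, and put $\eta=K(1+K)\epsilon^{-3}$. For all large $n$, there is a finite set $\mathcal Q_n\subset\mathcal P(L+C\epsilon+C\eta)$ such that every sequence of tests satisfies*
$$
E_{P_{\delta_n}}[\phi_n]\le\max_{Q\in\mathcal Q_n}E_Q[\phi_n]+C\epsilon+o(1).\tag{5.1}
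$$
*If $P\in\Theta$, then $\mathcal Q_n\subset\Theta$, and its elements are within distance $C_P(\epsilon+\eta)$ of $P$. The constants $C$ and $C_P$ do not depend on $K$ or $\epsilon$.*

*Proof.* Write $\delta=\delta_n$ and $\gamma=\epsilon^2/(1+K)$, so that $\eta\gamma=K/\epsilon$.

*Step 1: the scales.* We choose $h$ and $J$ in Lemma 5.1 so that, for large $n$,
$$
\eta h\to0,\qquad b_J\le2\epsilon,\qquad n^2\eta^4h^{d+4}\le C\epsilon^4,\qquad n_1^2\sum_jb_j^4h_j^d\le C\epsilon^4.\tag{5.2}
$$
In Case I, and in Case II with $d\ge5$, take $J=1$ and $h=\gamma s_n$. Then $\eta h=Ks_n/\epsilon$ and $b_1=2\delta/(\eta h)\le2\epsilon$. In these cases, $n^2s_n^{d+4}\le C$ and $n_1^2s_n^d\le C$. Together with $(K/\epsilon)^4\gamma^d\le\epsilon^4$, these bounds give (5.2).

In Case II with $d=4$, we have $\beta>1/2$. Take $h=\gamma n^{-1/4}$ and $J=\lfloor\frac{2\beta-1}8\log_2n\rfloor$. Then $n^2\eta^4h^8=(K/\epsilon)^4\gamma^4\le\epsilon^4$ and $b_J\le\epsilon s_nn^{1/4}2^J\to0$. Moreover,
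$$
n_1^2\sum_jb_j^4h_j^4=\frac{n_1^2\delta^4}{\eta^4J}\le\Big(\frac K\eta\Big)^4\frac{\log n_1}J\le C\epsilon^4 .
$$
Thus (5.2) holds again. In particular, $\|u\|_\infty\to0$ and $|v|\le C\epsilon\le1/2$.

*Step 2: the null laws.* Let $\Lambda(t\mid x)=\int_0^tp(s\mid x)\,ds$. For a small real number $u$, define on $[0,1]$
$$
S_u=e^{-\Lambda}\Big(1+u\,\frac{e^{\delta\Lambda}-1}\delta\Big).
$$
This is a survival function with hazard
$$
p^{(u)}=p\,\Big\{1-\frac{ue^{\delta\Lambda}}{1+u(e^{\delta\Lambda}-1)/\delta}\Big\}.\tag{5.3}
$$
It is affine in $u$, and $p^{(0)}=p$, $\ p^{(\delta)}=(1-\delta)p$.

For each realization of $(u,v)$, let $Q_{u,v}$ have the hazard $p^{(u(x))}(t\mid x)$ in both groups and the treated density $f_1(1+v)/\int f_1(1+v)$. Its other components are those of $P$. Let $\mathcal Q_n$ be the set of these laws.

The fraction in (5.3) is $u$ times a function of $(u,\Lambda)$ that is bounded, with bounded derivatives, uniformly in $\delta$. Hence the hazard changes by a factor $1+o(1)$, and its Lipschitz constant increases by at most $C\eta$. The treated density changes by a factor $1+O(\epsilon)$. It follows that $\mathcal Q_n\subset\mathcal P(L+C\epsilon+C\eta)$ for large $n$. If $p\in C^1$, the same formula bounds the $C^1$ norm of the change in the hazard by $C_P\eta$. This gives the assertion about $\Theta$.

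*Step 3: likelihood ratios.* Let $\Pi^z_u$ be the conditional law of an observation in group $z$ given $X=x$, when the survival function is $S_u$. It is affine in $u$, and
$$
\frac{d\Pi^z_\delta}{d\Pi^z_0}=(1-\delta)^{N_1}\exp\Big(\delta\int_0^1Y_t\,p(t\mid x)\,dt\Big)=1+O(\delta).
$$
Consequently,
$$
\frac{d\Pi^0_u}{d\Pi^0_0}=1+u\rho_0,\qquad\frac{d\Pi^1_u}{d\Pi^1_\delta}=1+(u-\delta)\rho_1,
$$
where $\rho_0,\rho_1$ do not depend on $u$, are bounded by $C$, and have conditional mean zero given $X$ under $P_\delta$. Let $\mu_z(x)=f_z(x)E_{P_\delta}[\rho_z^2\mid X=x]\le C$.

We Poissonize the treated sample. Under $\mathbb P_{u,v}$, there are $n$ controls from $Q_{u,v}$. The treated observations form an independent Poisson process with intensity $4n_1(1+v(x))f_1(x)\,dx\,\Pi^1_{u(x)}$. Under $\mathbb P_*$, the controls come from $P$ and the intensity is $4n_1f_1(x)\,dx\,\Pi^1_\delta$.

Apply $\phi_n$ to the controls and $n_1$ randomly selected treated observations, and accept if there are fewer. The Poisson mean is at least $2n_1$. Given their number, the points are independent draws from the normalized intensity. So the rejection probabilities are $E_{Q_{u,v}}[\phi_n]+o(1)$ and $E_{P_\delta}[\phi_n]+o(1)$, uniformly in $(u,v)$. It suffices to show that the mixture $E[\mathbb P_{u,v}]$ has chi-square divergence $\chi^2\le C\epsilon^4$ from $\mathbb P_*$.

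*Step 4: the divergence.* Put $\tilde u=(1+v)(u-\delta)$. The ratio of the treated intensities is $\ell=1+v+\tilde u\rho_1$. For Poisson processes with intensity ratios $\ell$ and $\ell'$, the expected product of the likelihood ratios is $\exp\int(\ell-1)(\ell'-1)$, the integral being taken against the reference intensity. The controls contribute the factor $(1+\int uu'\mu_0)^n$. With primes denoting an independent copy, we obtain
$$
1+\chi^2\le E\exp\Big(n\int uu'\mu_0+4n_1\int\tilde u\tilde u'\mu_1+4n_1\int vv'f_1\Big).
$$
By Hölder's inequality, we may treat the three terms separately, each multiplied by $3$. The last term contributes at most $e^{C\epsilon^4}$, by Lemma 5.1 (d) and (5.2).

Lemma 5.1 (b) gives $E[u(x)]=0$ and $E[\tilde u(x)]=E[u(x)v(x)]-\delta=0$. Both functions are bounded by $C\eta h$, since $\delta=E[u(x)v(x)]\le C\eta h$. Let $(g,\mu)$ be $(u,\mu_0)$ or $(\tilde u,\mu_1)$. Cover $\mathcal X$ by at most $Ch^{-d}$ grid cubes of side $h$, and sort them into $3^d$ classes by their indices modulo $3$.

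Within a class, the integrals of $gg'\mu$ over the cubes are independent by Lemma 5.1 (c). They are centered and bounded by $C\eta^2h^{d+2}$. Hölder's inequality over the classes and Hoeffding's lemma yield, for $0\le m\le12n$,
$$
E\exp\Big(m\int gg'\mu\Big)\le\exp\big(Cn^2\eta^4h^{d+4}\big)\le e^{C\epsilon^4}.
$$
Thus $\chi^2\le C\epsilon^4$, and (5.1) follows. ∎

*Proof of Theorem 3.1.* In situation 1, fix $K$ with $\delta_n\le Ks_n$. For fixed $\epsilon$, the sets $\mathcal Q_n$ lie in one class $\mathcal P(L'')$. So (5.1) bounds the limiting power by $\alpha+C\epsilon$. In situation 2, take $K=\epsilon^4$. Then $\eta\le2\epsilon$, and $\mathcal Q_n\subset\mathcal P(L')$ if $\epsilon$ is small, so the same bound holds. Let $\epsilon\to0$. ∎

## 6 Proof of Theorem 3.2

For $i\in\mathbb G^z$, let $M^i_t=N^i_t-\int_0^tY^i_sp_z(s\mid X^i)\,ds$. Under [C], these are orthogonal martingales with $d\langle M^i\rangle_t=Y^i_tp_z(t\mid X^i)\,dt$. Under $P_\delta$, we have
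$$
\mathcal D=\mathcal M-\delta\mathcal A+\mathcal E,\tag{6.1}
$$
where, with sums over $i\in\mathbb G^1$,
$$
\mathcal M=\frac1{n_1}\sum_iM^i_1,\qquad
\mathcal A=\frac1{n_1}\sum_i\int_0^1Y^i_t\,p(t\mid X^i)\,dt,
$$
$$
\mathcal E=\frac1{n_1}\sum_i\int_0^1Y^i_t\{p(t\mid X^i)\,dt-\widehat\Lambda(dt\mid X^i)\}.
$$
The margin always dominates the error $\mathcal E$, and it is small at smooth laws.

**Proposition 6.1.** *(a) For all $L$ and $\epsilon>0$,*
$$
\sup_{P\in\mathcal P(L)}P\big(|\mathcal E|>\kappa\mathcal B+\epsilon n_1^{-1/2}\big)\to0 .
$$
*(b) If $P\in\mathcal P$ satisfies* [S]*, then $|\mathcal E|+\kappa\mathcal B=O_p(\kappa^2s_n)+o_p(n_1^{-1/2})$ under $P_{\delta_n}$, for any sequence $\delta_n\in[0,1)$.*

In the proofs, we work under $P_\delta$. Unless [S] is invoked, all bounds are uniform in $P\in\mathcal P(L)$ and $\delta\in[0,1)$.

*Proof in Case I.* Condition on the first subsample and put $g=p-\widehat p$. Its supremum norm and its Lipschitz constant in $x$ are at most $C\kappa$. For $a\in\mathbb A_h$, let
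$$
m_a(s)=h^{-d}\int_ay_0(s,x)g(s,x)\,dx,\qquad\bar y_a(s)=h^{-d}\int_ay_0(s,x)\,dx .
$$
Then $E\xi_{a,k}=h^{d/2}\int_0^1m_ae_k$. The ratio $m_a(s)/\bar y_a(s)$ is a weighted mean of $g(s,\cdot)$ over $a$. Hence, for $x\in a$ and $t\in[0,1]$,
$$
\int_0^tg(s,x)\,ds=\int_0^1\omega(s)m_a(s)\,ds+O(\kappa h),\qquad\omega(s)=\frac{1_{\{s\le t\}}}{\bar y_a(s)}.
$$
The function $\bar y_a$ is nonincreasing and at least $1/L$. So $\omega$ is bounded by $L$ and has total variation at most $2L$, and its $k$th cosine coefficient is bounded by $C/(1+k)$. We apply Parseval's identity and the Cauchy–Schwarz inequality, separately for $k\le n$ and $k>n$. Since $\sum_k(1+k)^{-5/4}<\infty$ and $\|m_a\|_2\le C\kappa$, this gives
$$
\sup_t\Big|\int_0^tg(s,x)\,ds\Big|\le Ch^{-d/2}\Big(\sum_{k\le n}\lambda_{a,k}(E\xi_{a,k})^2\Big)^{1/2}+C\kappa(n^{-1/2}+h).
$$
Each summand of $\mathcal E$ is bounded in absolute value by the left side at $x=X^i$. Integrate against $f_1\le L$ and apply the Cauchy–Schwarz inequality over the cells. As $n^{-1/2}\le Ch$, we obtain
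$$
E\big[\,|\mathcal E|\ \big|\ \widehat p\,\big]\le C(R+\kappa h).\tag{6.2}
$$

The functions $h^{-d/2}1_a(x)e_k(t)$ are orthonormal. For any square-integrable $c(t,x)$, a control satisfies
$$
E\Big(\int_0^1c(t,X)\{dN_t-Y_t\widehat p\,dt\}\Big)^2\le2\iint c^2y_0\,(p+\kappa^2)\le C\kappa^2\|c\|_2^2 .
$$
Also $\sum_{a,k}\lambda_{a,k}^2\le Ch^{-d}$. Lemma 8.1 therefore gives
$$
E\big[(\widehat R-R)^2\ \big|\ \widehat p\,\big]\le C\kappa^2h^{-d/2}n^{-1}\le C\kappa^2h^2.\tag{6.3}
$$
Since $\mathcal B\ge\kappa h$, we have $(R+\kappa h)/\mathcal B\le1+|\widehat R-R|/(\kappa h)=O_p(1)$. Together with (6.2), this shows that $|\mathcal E|/\mathcal B=O_p(1)$. Part (a) follows because $\kappa\to\infty$.

Under [S], Bessel's inequality and Lemma 8.2 give $R^2\le\iint y_0^2g^2=O_p(\kappa^2r_n^2)$. Here $r_n\le s_n\asymp h$. By (6.2) and (6.3), both $\mathcal E$ and $\mathcal B$ are $O_p(\kappa s_n)$, which proves (b). ∎

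For Case II, we first isolate the bias of the CEM statistic. Let $p_a(t)=\int_ay_0p\,dx\big/\int_ay_0\,dx$.

**Lemma 6.2.** *Let $\widehat\Lambda$ be the cellwise Nelson–Aalen estimator on $\mathbb A_h$, where $h\asymp n^{-\theta}$ and $0<\theta<1/d$. Then*
$$
\mathcal E=b+o_p(n_1^{-1/2}),\qquad b=\int_0^1\sum_a\int_ay_1(p-p_a)\,dx\,dt=O(h).
$$

*Proof.* Let $Y^z_a(t)$ be the number at risk in group $z$ and cell $a$. For $j\in\mathbb G^0$, let $w^j_t=Y^1_{a^j}(t)\,Y^0_{a^j}(t)^-$, where $x^-=1/x$ for $x\ne0$ and $0^-=0$. Outside an event of probability at most $h^{-d}e^{-nh^d/L}\to0$, all $Y^0_a(1)$ are positive. In that case $\mathcal E=\mathcal E_1-\mathcal E_2-\mathcal E_3$, where
$$
\mathcal E_1=\frac1{n_1}\sum_{i\in\mathbb G^1}\int_0^1Y^i_t\{p(t\mid X^i)-p_{a^i}(t)\}\,dt,\qquad
\mathcal E_2=\frac1{n_1}\sum_{j\in\mathbb G^0}\int_0^1w^j_t\,dM^j_t,
$$
$$
\mathcal E_3=\frac1{n_1}\sum_{j\in\mathbb G^0}\int_0^1w^j_tY^j_t\{p(t\mid X^j)-p_{a^j}(t)\}\,dt .
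$$
The summands of $\mathcal E_1$ are independent, have mean $b$, and are bounded by $Ch$. Thus $\mathcal E_1=b+O_p(hn_1^{-1/2})$.

For fixed $t$, the integrands in $\mathcal E_3$ are independent and centered, conditionally on the treated sample and on $(a^j,Y^j_t)_{j\in\mathbb G^0}$. We use this fact for $\mathcal E_3$ and the martingale isometry for $\mathcal E_2$, and find
$$
E[\mathcal E_2^2+\mathcal E_3^2]\le\frac C{n_1^2}\int_0^1\sum_aE[Y^1_a(t)^2]\,E[Y^0_a(t)^-]\,dt .
$$
A binomial variable $B$ with parameters $n,q$ satisfies $E[B^-]\le2E[(B+1)^{-1}]\le2/(nq)$. Hence $E[Y^0_a(t)^-]\le C/(nh^d)$. Also $E[Y^1_a(t)^2]\le C(n_1h^d+n_1^2h^{2d})$. The right side above is therefore at most $C\{(n_1nh^d)^{-1}+n^{-1}\}=o(n_1^{-1})$. ∎

*Proof of Proposition 6.1 in Case II.* Lemma 6.2 applies with $\theta=\beta/d$. For a function $f$ on $\mathcal X$, let $f^\circ$ be $f$ minus its Lebesgue mean on each cell. For fixed $t$,
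$$
\int_ay_1(p-p_a)=\int_ay_1p^\circ-\frac{\int_ay_1}{\int_ay_0}\int_ay_0p^\circ ,
$$
and the ratio is at most $L^2$. Integration by parts and Bessel's inequality give
$$
\sum_{a,k}(\pi|k|/h)^2\langle p,e_{a,k}\rangle^2\le\int|\nabla_xp|^2dx\le L^2 .
$$
Let $R_z(t)$ be the population quantity in (2.2) that corresponds to $\widehat R_z(t)$. By the Cauchy–Schwarz inequality,
$$
\sum_a\Big|\int_ay_zp^\circ\Big|\le C\Big(\sum_a\sum_{k\ne0}h^2|k|^{-2}\langle y_z,e_{a,k}\rangle^2\Big)^{1/2}\le C\{R_z(t)+n_1^{-2/d}\}.
$$
In the last step, the terms with $|k|>hn_1^{2/d}$ were bounded by Bessel's inequality. Since $n_1^{-2/d}\le Cs_n$, it follows that
$$
|b|\le C\Big(\int_0^1\{R_0(t)+R_1(t)\}\,dt+s_n\Big).\tag{6.4}
$$

We have $E(c\cdot\xi)^2\le L|c|^2$ for every vector $c$, and
$$
\sum_{a,k}\lambda_{a,k}^2=h^{4-d}\sum_{0<|k|\le hn_1^{2/d}}|k|^{-4}\le
\begin{cases}Cn_1^{-1/3}&(d\le3),\\ C\log n_1&(d=4),\\ Cn_1^{2(d-4)/d}&(d\ge5).\end{cases}
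$$
In all three cases, Lemma 8.1 gives $E(\widehat R_z(t)-R_z(t))^2\le Cs_n^2$. As $\mathcal B\ge s_n$, (6.4) implies that $|b|/\mathcal B=O_p(1)$. This proves (a).

Under [S], the functions $y_z(t,\cdot)$ are Lipschitz, uniformly in $t$ and $\delta$. Thus $R_z(t)\le h\|y_z^\circ(t,\cdot)\|_2=O(h^2)=O(s_n)$. Hence $b=O(s_n)$ and $\mathcal B=O_p(s_n)$, which proves (b). ∎

*Proof of Theorem 3.2.* Under $P\in\mathcal P(L)$, the variables $M^i_1$ $(i\in\mathbb G^1)$ are independent, centered and bounded, with variance $\sigma^2\ge1/L$. By the Berry–Esseen theorem, $n_1^{1/2}\mathcal M/\sigma$ converges to $N(0,1)$ uniformly on $\mathcal P(L)$. Also $\widehat\sigma-\sigma\to^p0$ uniformly. By (6.1) and Proposition 6.1 (a), rejection implies $n_1^{1/2}\mathcal M<-z_\alpha\widehat\sigma+\epsilon$, outside an event of uniformly vanishing probability. Letting $n\to\infty$ and then $\epsilon\to0$ proves validity.

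For the power, we may pass to a subsequence along which $n_1^{1/2}\delta_n\to c\in[0,\infty]$. By Proposition 6.1 (b),
$$
\mathcal D+\kappa\mathcal B=\mathcal M-\delta_n\mathcal A+o_p(\delta_n+n_1^{-1/2}).
$$
If $c<\infty$, then $n_1^{1/2}\mathcal M\to^dN(0,\sigma^2)$, while $\mathcal A$ and $\widehat\sigma^2$ converge in probability to $\sigma^2$. The power tends to $\Phi(c\sigma-z_\alpha)$.

If $c=\infty$, then $\mathcal M$ and the critical value are $o_p(\delta_n)$. Moreover $\mathcal A\ge\sigma^2-o_p(1)$, because lowering the hazard increases $y_1$. The power tends to one. ∎

## 7 Proof of Theorem 3.4

We pass from pointwise to locally uniform validity by a category argument, a device that goes back in statistics at least to Le Cam and Schwartz (1960).

The set $\Theta$ is an open subset of a closed affine subspace of a Banach space, so it is a Baire space. For fixed $n$, the law of the sample depends continuously on $P\in\Theta$ in total variation. Therefore the sets
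$$
\Theta_m=\Big\{P\in\Theta:\ \sup_{n\ge m}E_P[\phi_n]\le\alpha'\Big\}\qquad(m\in\mathbb N)
$$
are closed. They cover $\Theta$ by assumption. By Baire's theorem, the union of their interiors is open and dense.

Let $P$ be interior to $\Theta_m$, and let $\delta_n=o(s_n)$. Apply Proposition 5.2 with $K=\epsilon^4$, so that $\eta\le2\epsilon$. If $\epsilon$ is small, then $\mathcal Q_n\subset\Theta_m$ for all large $n$. By (5.1), the limiting power is at most $\alpha'+C\epsilon$, and we let $\epsilon\to0$.

Finally, the laws with polynomial $p$ and $f_1$ are dense in $\Theta$ and satisfy [S]. ∎

## 8 Appendix

We prove the two estimation lemmas used in Section 6. Both follow standard arguments; compare the first with Lemma 2.3 of Aronow and Lopatto (2026).

**Lemma 8.1.** *In (2.2), suppose that both subsamples have size $m$, and that $E(c\cdot\xi)^2\le A|c|^2$ for all vectors $c$. Then $E(\widehat R-R)^2\le3\nu$, where $\nu=Am^{-1}(\sum_\iota\lambda_\iota^2)^{1/2}$.*

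*Proof.* Let $D=\operatorname{diag}(\lambda_\iota)$, $\theta=E\xi$, and $\Sigma=\operatorname{Cov}(\xi)$. The operator norm of $\Sigma$ is at most $A$. The variable $\widehat Q=\bar\xi'^\top D\bar\xi''$ has mean $R^2$ and variance
$$
\frac2m\theta^\top D\Sigma D\theta+\frac1{m^2}\operatorname{tr}(D\Sigma D\Sigma)\le2\nu R^2+\nu^2 .
$$
If $R^2\le\nu$, use $(\widehat R-R)^2\le|\widehat Q-R^2|$. Otherwise, use $(\widehat R-R)^2\le(\widehat Q-R^2)^2/R^2$. ∎

**Lemma 8.2.** *If $P\in\mathcal P$ and $p\in C^3([0,1]^{d+1})$, then $\iint y_0(\widehat p-p)^2=O_p(\kappa^2r_n^2)$.*

*Proof.* For large $n$, we have $\|p\|_{C^3}\le\kappa$. The logarithm of the $r$-covering number of the unit ball of $C^3([0,1]^{d+1})$ in the supremum norm is at most $Cr^{-(d+1)/3}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence $\log\#\mathcal S_n\le Cnr_n^2$.

For $q\in\mathcal S_n$, put $\ell(q)=\iint y_0(q-p)^2$. The variable
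$$
\Gamma^j(q)-\Gamma^j(p)=\int_0^1Y^j_t(q-p)^2dt-2\int_0^1(q-p)\,dM^j_t
$$
has mean $\ell(q)$, is bounded by $C\kappa^2$, and has variance at most $C\kappa^2\ell(q)$. By Bernstein's inequality, its average over the first subsample differs from $\ell(q)$ by more than $\ell(q)/2+x$ with probability at most $2\exp\{-nx/(C\kappa^2)\}$.

Take $x=C'\kappa^2r_n^2$ with $C'$ large. Since $nr_n^2\to\infty$, a union bound shows that, with probability tending to one, no such deviation occurs for any $q\in\mathcal S_n$. On this event,
$$
\ell(\widehat p)\le3\min_{q\in\mathcal S_n}\ell(q)+4x\le C\kappa^2r_n^2 .\qquad∎
$$
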